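# The Expected Norm of Pairwise Gossip Products under Any Link Distribution, and an Order-Optimal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the consensus-based multi-agent subgradient method under pairwise gossip: at each step one link is drawn independently from a distribution $p$, and its endpoints average their estimates. The performance bounds of Matei and Baras depend on $p$ through $\Gamma(p)=\inf_m m/(1-\eta_m)$, where $\eta_m$ is the expected spectral norm of a product of $m$ averaging matrices on the disagreement subspace. For $N$ agents, the spectral gap determines $\Gamma(p)$ only within a factor $\log N$. We determine it up to absolute constants, for every network and every $p$ with connected support, as the reciprocal of a truncated spectral gap. The same quantity gives the order of the number of draws needed for the sampled multigraph to reach algebraic connectivity $1/2$. As a consequence, the optimal value of $\Gamma$ is of order $N\log N+1/\lambda^*$, where $\lambda^*$ is the largest attainable spectral gap. One distribution, obtained from two convex programs, is order-optimal for all three design criteria of Matei and Baras, each taken at its best window length.

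## I. INTRODUCTION

In the multi-agent subgradient method [2], each agent alternates between averaging with its neighbors and taking a local subgradient step. Matei and Baras [1] bounded its error under i.i.d. random topologies in terms of the first two moments of the norm of a product of $m$ consensus matrices. They then asked which distribution of the topology makes the bounds best. Since the moments are sums over exponentially many products, they proposed maximizing the probability of connectivity as a substitute. This leaves two questions: which feature of the distribution controls the expected norm, and which distribution is optimal?

For pairwise gossip, the spectral gap $\lambda$ of the mean Laplacian governs the mean-square decay of a *fixed* vector, and it can be maximized by semidefinite programming [3]. Later analyses of distributed optimization [4], [5] and of the averaging process [6], [7] also treat data chosen independently of the future links. The norm is a stronger measure, since the worst vector is chosen after the links are drawn. The spectral gap gives only

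$$c/\lambda\le\Gamma\le C(\log N)/\lambda, \tag{1}$$

and both ends occur.

Bajović et al. [8] found the exact large-deviation rate of the norm for a fixed network as $m\to\infty$. That limit does not locate the time at which the norm first becomes small. Huang et al. [9] give nonasymptotic upper bounds for general products, with a dimensional factor. For the sum of the sampled link Laplacians, effective resistances and matrix Chernoff bounds give sufficient conditions for a spectral gap [10], [11]. Resistances have also been used to choose gossip probabilities [12]. We know of no earlier result that closes the gap in (1) for all distributions.

In this paper we answer both questions for pairwise gossip, up to absolute constants. The obstruction missed by $\lambda$ is a large number of disjoint regions, each of which mixes slowly if certain links fail to appear. We show that there is no other obstruction. We then show that the average of the gap-maximizing distribution of [3] and the connectivity-maximizing distribution of [1], with window $N-1$, is order-optimal. Finally, the spectral gap and the connectivity time together determine $\Gamma$ within a factor of order $(\log N)^{1/3}$, and this factor is sharp.

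The obstruction is analogous to Lifshitz tails in random media [13]. Assigning each agent its own logarithmic scale is in the spirit of [14]. Other borrowed ideas are credited where they are used.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\delta_v$ is a coordinate vector, $1_S$ is an indicator vector, and $J=\frac1N\mathbf 1\mathbf 1^T$. Products, minima and positive parts of vectors are entrywise. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. A vector is *narrow* if it has at most $N/2$ nonzero entries. By Cauchy–Schwarz, a narrow $x$ satisfies $\|x-Jx\|^2\ge\|x\|^2/2$. We write pmf for probability mass function.

*Paper structure:* Section II describes the model. Section III proves the estimates that we need. Section IV combines them into the main theorem and applies it to the design problem.

## II. PROBLEM FORMULATION

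### A. Communication model

The available links form a connected undirected graph $(V,E)$ with $N\ge2$ agents. For $e=\{v,w\}$ let

$$b_e=\delta_v-\delta_w,\qquad \nabla_ex=b_e^Tx,\qquad A_e=I-\tfrac12b_eb_e^T.$$

The matrix $A_e$ is a doubly stochastic orthogonal projection, and $\|A_ex\|^2=\|x\|^2-\frac12(\nabla_ex)^2$.

**Assumption 2.1** (Pairwise gossip): The links $e_1,e_2,\dots$ are i.i.d. with a pmf $p$ whose support connects $V$.

Put $\Phi_m=A_{e_m}\cdots A_{e_1}$ and

$$\sigma_m=\|\Phi_m-J\|,\qquad\eta_m=\mathbb E\sigma_m,\qquad\rho_m=\mathbb E\sigma_m^2.$$

Let $\lambda(p)$ be the second smallest eigenvalue of $L(p)=\sum_ep_eb_eb_e^T$, and let $\lambda^*=\max_p\lambda(p)$. The algebraic connectivity of the multigraph $e_1,\dots,e_m$ is the second smallest eigenvalue of $\sum_{k\le m}b_{e_k}b_{e_k}^T$.

### B. Optimization model

The agents minimize a sum of convex functions $f_i$ by the iteration

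$$x_i(k+1)=\sum_j(A_{e_{k+1}})_{ij}x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)),\quad\|d_i(k)\|\le\varphi.$$

The vector $z(k)$ of deviations from the average estimate satisfies

$$\|z(k)\|\le\sigma_k\|z(0)\|+\alpha\varphi\sqrt N\sum_{s=1}^k\|A_{e_k}\cdots A_{e_{s+1}}-J\|.$$

This holds simultaneously for all admissible costs, including costs that depend on the link sequence. For every $m$, the sum has expectation at most $m/(1-\eta_m)$. The three design criteria in [1, problem (32)] are

$$\frac m{1-\eta_m},\qquad\frac m{1-\rho_m},\qquad\eta_m^{1/m}.$$

Since $1-\eta_m\le1-\rho_m\le2(1-\eta_m)$, the first two agree within a factor 2. Our main object is therefore

$$\Gamma(p)=\inf_{m\ge1}\frac m{1-\eta_m}.$$

**Definition 2.1** (Truncated spectral gap): For an integer $q\ge1$ let

$$\mathcal E_q(x)=\sum_ep_e\min\{1/q,\,(\nabla_ex)^2\},$$

and define

$$\gamma(p)=\min_{1\le q\le\log_2N}\ \ \min_{x_1,\dots,x_{2^q}}\ \ \max_j\ \mathcal E_q(x_j), \tag{2}$$

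where $x_1,\dots,x_{2^q}$ range over unit vectors with pairwise disjoint supports.

The minimum is attained, and the vectors may be taken nonnegative. All but at most one of them are narrow. The truncation reflects the fact that among $2^q$ regions, some region can avoid a set of links that would normally appear about $q$ times.

## III. PRELIMINARY RESULTS

We begin with three elementary propositions. We then assign a level to each agent, show that mass rarely moves between very different levels, and bound the norm of the product within each band of levels.

**Proposition 3.1:** Let $m_*=\min\{m:\eta_m\le1/2\}$. Then:

(a) $\sigma_m$ is nonincreasing, $\eta_{m+n}\le\eta_m\eta_n$, and $m_*/2\le\Gamma\le2m_*$.

(b) $(1-\lambda/2)^m\le\eta_m\le\sqrt N(1-\lambda/2)^{m/2}$.

(c) For every link sequence and every $x$, we have $\|\Phi_mx-x\|^2\le\frac12\sum_{k\le m}(\nabla_{e_k}x)^2$.

(d) $\gamma\le\lambda$.

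*Proof:* (a) The first two claims follow from $\Phi_m-J=\prod_k(A_{e_k}-J)$ and independence. Clearly $\Gamma\le 2m_*$. If $\eta_m<1$ and $j=\lceil1/(1-\eta_m)\rceil$, then $\eta_{jm}\le1/e$. Hence $m_*\le2m/(1-\eta_m)$.

(b) The lower bound is Jensen's inequality, since $\mathbb EA_e=I-L(p)/2$. For the upper bound, sum $\mathbb E\|(\Phi_m-J)\delta_v\|^2\le(1-\lambda/2)^m$ over $v$.

(c) The two terms in $\Phi_kx-x=A_{e_k}(\Phi_{k-1}x-x)-(I-A_{e_k})x$ are orthogonal, and the claim follows by induction. This is the argument behind the noncommutative union bound [15].

(d) Let $y$ be the positive or negative part of an eigenvector for $\lambda$. Then $L(p)y\le\lambda y$ on the support of $y$. Use these two parts, normalized, in (2) with $q=1$. ∎

**Proposition 3.2:** Give the links nonnegative weights $c_e$. Suppose that $y\ge0$ has at most $n$ nonzero entries, and that every nonempty subset of its support has cut weight at least $d$. Then for every $\tau>0$,

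$$\sum_ec_e\min\{\tau,(\nabla_ey)^2\}\ge d\min\{\tau,\|y\|_\infty^2/n\}.$$

*Proof:* Write $y=\sum_ig_i1_{S_i}$ with at most $n$ nested nonempty sets and $g_i>0$. Then $H=\sum g_i^2\ge\|y\|_\infty^2/n$. Let $H_e\le H$ be the sum of $g_i^2$ over the sets $S_i$ that $e$ crosses. We have $(\nabla_ey)^2\ge H_e$ and $\min\{\tau,H_e\}\ge\min\{\tau,H\}H_e/H$. Finally, $\sum_ec_eH_e\ge dH$. ∎

**Proposition 3.3:** Let $\mathcal P$ be a property of multigraphs that is preserved by adding links. Let $m_{\mathcal P}$ be the least $m$ for which $e_1,\dots,e_m$ has the property with probability at least $1/2$.

Let each link appear an independent Poisson$(\tau p_e)$ number of times, and consider $2^q-1$ disjoint sets of agents, where $q\ge1$ is an integer. Suppose that for each set there is an event that excludes $\mathcal P$, depends only on the links touching the set, and has probability at least $\pi=0.98e^{-q/1000}$. Then $m_{\mathcal P}>\tau/8$.

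*Proof:* We claim that some event occurs with probability at least $0.97$. For $q\le4$ this follows from $\pi\ge0.97$. For $q\ge5$ we use Finner's inequality [16]: if each of a family of independent variables affects at most two of the events $F_j$, then $\mathbb P(\bigcap F_j)\le\prod\mathbb P(F_j)^{1/2}$. Applied to the complements of our events, it bounds the probability that none occurs by $\exp(-(2^q-1)\pi/2)<0.03$.

If $\tau\ge8m_{\mathcal P}$, Chebyshev's inequality shows that fewer than $m_{\mathcal P}$ links appear with probability at most $0.17$. Then $\mathcal P$ fails with probability at most $0.67$, a contradiction. ∎

**Remark 3.1** (Constants and continuous time): For the rest of this section fix $\varepsilon=10^{-16}$ and $\kappa=2^{27}$. Next choose a sufficiently large absolute constant $t$, and then an absolute constant $q_0$ that is sufficiently large in terms of $t$. Assume $N\ge2e^{q_0}$.

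Let each link ring at the times of an independent Poisson process of rate $c_e=\nu p_e$, where $\nu=32q_0/\gamma$. A ring of $e$ applies $A_e$. A *block* is a time interval of length $t$. Put

$$\mathcal L=\nu L(p),\qquad D(x)=\sum_ec_e\min\{1,(\nabla_ex)^2\}.$$

By Proposition 3.1(d),

$$x^T\mathcal Lx\ge32q_0\|x-Jx\|^2. \tag{3}$$

Also $D(x)\le D(ax)\le a^2D(x)$ for $a\ge1$.

Given the rings, the *walk* crosses each ringing link at its current position with probability $1/2$. Its law evolves by the matrices $A_e$. We call probabilities given the rings *conditional*. Averaged over the rings, the walk is the Markov chain with generator $-\mathcal L/2$.

**Lemma 3.1** (Levels): There is a function $\ell:V\to[q_0,2\log N]$ with the following properties.

(a) $\sum_ve^{-\ell(v)}\le e^{-q_0}$.

(b) The averaged probability that the walk from $v$ visits $\{\ell\le z\}$ within one block is at most $e^{t+z-\ell(v)}$.

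(c) For real $q\ge1$, every narrow $x\ge0$ that vanishes on $Z_q=\{\ell\le4q\}$ satisfies $D(x)\ge\min\{q,\|x\|^2\}$.

*Proof:* For an integer $q\ge1$, call a narrow $x\ge0$ a *$q$-trap* if $\|x\|^2=q$ and $D(x)<q$. Its *core* is $\{x>1\}$. Split a trap as $x=y+z$ with $y=\min\{x,1\}$.

We have $y^T\mathcal Ly\le D(x)<q$, so (3) gives $\|y\|^2\le q/(16q_0)$. Hence $\|z\|\ge\frac34\sqrt q$. In particular the core is nonempty, so $\|y\|\ge1$ and $q\ge16q_0$. Moreover,

$$\mathcal E_q(z/\|z\|)=\frac{D(\sqrt q\,z/\|z\|)}{\nu q}\le\frac{16D(x)}{9\nu q}<\gamma.$$

By (2), any family of $q$-traps with disjoint cores has fewer than $2^q$ members. This is trivially true also when $2^q>N$. Take a maximal such family, and let $U_q$ be the union of its cores. No $q$-trap vanishes on $U_q$.

Let $h_q$ minimize $g^T(I+\mathcal L/2)g$ subject to $g\ge1$ on $U_q$. The entrywise maximum of the vectors $y$ in the family is feasible, and its value is at most the sum of their values. Thus the minimum is at most $q2^q$, which is at most $e^q$ for $q\ge16$.

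By the optimality conditions, $\mu=(I+\mathcal L/2)h_q$ is nonnegative and is supported where $h_q=1$. The matrix $(I+\mathcal L/2)^{-1}$ has nonnegative entries, so $h_q\ge0$. Also

$$\mathbf 1^Th_q=\mathbf 1^T\mu=h_q^T\mu\le e^q.$$

Set

$$h=N^{-2}\mathbf 1+\sum_{q\ge16q_0}e^{-2q}h_q,\qquad\ell=-\log h.$$

This gives (a) and the range of $\ell$. Since $-\mathcal Lh/2\le h$, the process $e^{-s}h(X_s)$ is a supermartingale for the averaged walk $X_s$. This gives (b).

For (c), note that $\ell\le2\lceil q\rceil\le4q$ on $U_{\lceil q\rceil}$. Hence no multiple of $x$ is a $\lceil q\rceil$-trap. The scaling inequalities for $D$ finish the proof. ∎

For a given $q$ and a given block, let $\Psi(w,v)$ be the conditional probability that the walk from $v$ avoids $Z_q$ and ends at $w$. We call $\Psi$ the *killed block matrix*. Its row and column sums are at most 1. By time reversal, $\Psi^T$ has the same law as $\Psi$. Part (a) of the next lemma is a large-deviation form of Nash's argument [17].

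**Lemma 3.2** (Fixed vectors): Let $q\ge1$.

(a) If $\theta\ge4/N$, then $\mathbb P(\|\Psi\delta_v\|^2>\theta)\le\exp(\theta^{-2}-qt/16)$.

(b) If $f\in[0,1]^V$ and $\|f\|_1\le s\le\varepsilon^2N/8$, then

$$\mathbb P(\|\Psi f\|^2>\varepsilon^2s)\le\exp\big(-(\varepsilon^2t/6-1)\max\{q,s\}\big).$$

*Proof:* Let $x$ be the evolving vector. It vanishes on $Z_q$, and a ring of $e$ decreases $y=\|x\|^2$ by at least $(\nabla_ex)^2/2$.

(a) Lemma 3.1(c), applied to $\sqrt q\,1_S$, shows that every nonempty $S\subseteq V\setminus Z_q$ with $|S|\le N/2$ has cut weight at least $q$.

Suppose $y>\theta$. Since $\|x\|_1\le1$, the vector $(x-y/2)_+$ has maximum at least $y/2$ and at most $2/y\le N/2$ nonzero entries. Proposition 3.2 with $\tau=y^3$ gives $D(x/y^{3/2})\ge q/8$.

By convexity, a ring increases $y^{-2}$ by at least $(\nabla_ex)^2/y^3$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$, the process $F=\exp(-y^{-2})$ has drift at most $-qF/16$ while $y>\theta$. Hence $\mathbb E[F_t;\,y_t>\theta]\le e^{-qt/16}$, and (a) follows.

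(b) Put $a^2=\max\{q,s\}/s$. We claim that $D(ax)\ge\frac12\varepsilon^2\max\{q,s\}$ while $y>\varepsilon^2s$.

If $s\le q$, the vector $z=(x-\varepsilon^2/4)_+$ is narrow and $\|z\|^2\ge y-\varepsilon^2s/2\ge\varepsilon^2s/2$. Apply Lemma 3.1(c) to $az$. If $s>q$, then $a=1$, and (3) gives $D(x)=x^T\mathcal Lx\ge y-s^2/N\ge\varepsilon^2s/2$.

The process $F=e^{a^2y}\ge1$ starts at no more than $e^{\max\{q,s\}}$. Its drift is at most $-D(ax)F/3$, because $1-e^{-u/2}\ge\frac13\min\{1,u\}$. Conclude as in (a). ∎

The following is an analogue, for averaging, of the negative correlation inequality for symmetric exclusion [18, Ch. VIII].

**Lemma 3.3** (Exponential moment): Fix a time horizon and a set $Z$, and stop the walk when it visits $Z$. Let $f,g\in[0,1]^V$. Let $\widehat G(v)$ be the conditional expectation of $g$ at the final position of the walk from $v$, and put $G=\mathbb E\widehat G$. Then for every $\mu>0$,

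$$\mathbb E(1+\mu)^{\langle f,\widehat G\rangle}\le\prod_v(1+\mu G(v))^{f_v}.$$

*Proof:* Start with mass $f$. At time $s$, let $x\in[0,1]^V$ be the mass not yet stopped and $a$ the stopped mass. Let $u=1+\mu G_s$, where $G_s$ is defined like $G$ but for the remaining time. Then $\partial_su=\mathcal Lu/2$ off $Z$, and $\partial_su=0$ on $Z$. Consider $F=\prod_vu_v^{x_v+a_v}$.

Suppose that $\{v,w\}$ rings, where $x_v\ge x_w$, and put $r=u_w/u_v$. The ring multiplies $F$ by $r^{(x_v-x_w)/2}$. By concavity and $r+1/r\ge2$,

$$r^{(x_v-x_w)/2}-1\le\tfrac12(x_v-x_w)(r-1)\le\tfrac12x_v(r-1)+\tfrac12x_w(r^{-1}-1).$$

Summing with the rates $c_e$ gives $-\sum_vx_v(\mathcal Lu)_v/(2u_v)$. This cancels the time derivative of $\log F$, so $F$ is a supermartingale. Its initial value is the right side of the claim. Its final value is at least $(1+\mu)^{\langle f,\widehat G\rangle}$, because $1+\mu g\ge(1+\mu)^g$. ∎

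We say that the walk *falls* in a block if it visits a level at most one eighth of its level at the start of that block.

**Lemma 3.4** (Late falls are rare): With probability at least $0.99$ the rings have the following property. From every starting agent, the conditional probability of a fall in one of the blocks $61,\dots,64$ is at most $0.01$.

*Proof:* Start the walk at $v$ at the beginning of any block, and write $\ell=\ell(v)$.

*Claim 1: Except with probability $e^{-\ell}$, the conditional probability of a fall in this block is at most $0.9$.*

Let $Z$ be the set of agents of level at most $\ell/8$, and put $\mu=e^{3\ell/4}$. By Lemma 3.1(b), the averaged probability of hitting $Z$ from $v$ is at most $1/\mu$. Let $R$ be twice the conditional probability of a fall. If no link at $v$ rings in the block, then $R=0$.

Otherwise, condition on the time of the first such ring and on its other endpoint $w$. Apply Lemma 3.3 to the remaining time, with $f=\delta_v+\delta_w$ and $g=1_Z$. It bounds the mean of $(1+\mu)^R$ by $(1+\mu G(v))(1+\mu G(w))$.

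Here $\mu G(v)\le1$. Half of the mass moves to $w$, so $\mathbb EG(w)\le2/\mu$, where $G(w)$ is read as 0 when there is no ring. Thus $\mathbb E(1+\mu)^R\le6$, and $\mathbb P(R>1.8)\le6e^{-1.35\ell}\le e^{-\ell}$.

*Claim 2: Except with probability $7e^{-\ell}$, the conditional probability of no fall in this block and a fall in the next is at most $161\varepsilon$.*

The mass that does not fall in this block is $x=\Psi\delta_v$, with $q=\ell/32$. Lemma 3.2(a) with $\theta=\varepsilon^2$ gives $\|x\|_\infty\le\varepsilon$, except with probability $e^{-\ell}$. Condition on such an $x$. Split its support into the five ranges of levels $(z,2z]$ with $z=\ell/8,\ell/4,\dots,2\ell$, and the levels above $4\ell$.

A fall from $(z,2z]$ requires a visit to the set $Z$ of agents of level at most $z/4$. Such a visit has averaged probability at most $e^{-z/2}$. Apply Lemma 3.3 with $g=1_Z$, with $\mu=e^{z/2}$, and with $f$ the restriction of $x/\varepsilon$ to this range. The mass that falls from the range exceeds $32\varepsilon$ with probability at most $2^{1/\varepsilon}e^{-16z}\le e^{-\ell}$.

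The mass that falls from levels above $4\ell$ has mean at most $e^{-3\ell}$. By Markov's inequality it exceeds $\varepsilon$ with probability at most $e^{-\ell}$. This proves Claim 2.

By Lemma 3.1(a), both claims hold for all $v$ and the first 64 blocks, except with probability $512e^{-q_0}\le0.01$. A fall in one of the blocks $61,\dots,64$ requires either falls in all of the first 61 blocks, or a block without a fall followed by a block with one. By the Markov property of the conditional walk, this has conditional probability at most $0.9^{61}+63\cdot161\varepsilon<0.01$. ∎

In the next two lemmas, fix $q$ with $2^{-15}q_0\le q\le\log N$. Thus $q$ is as large as we wish, and $N\ge e^q$. Put

$$W=W_q=\{4q<\ell\le\kappa q\},$$

so that $|W|\le e^{\kappa q}$ by Lemma 3.1(a). Let $\Psi_1,\Psi_2,\Psi_3$ be the killed matrices of three consecutive blocks. Let $M=M_q$ be $\Psi_3\Psi_2\Psi_1$ with the rows and columns outside $W$ set to zero.

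A union bound over the subsets of $W$ of size $s$ would cost $e^{\kappa qs}$, which Lemma 3.2 cannot pay for. We use the outer blocks to replace each set by a sample, following Maurey [19]. We then count only connected pieces of the sample, as in [20].

**Lemma 3.5** (Small sets): With probability at least $1-e^{-q}$,

$$\langle1_T,M1_S\rangle\le8\varepsilon\max\{|S|,|T|\}\quad\text{for all }S,T\subseteq W\text{ with }|S|,|T|\le q^3. \tag{4}$$

*Proof:* Since $M\ge0$, we may enlarge the smaller set and assume $|S|=|T|=s$. Put

$$\theta=\frac{\varepsilon^3}{20\kappa\sqrt q},\qquad\xi_a=\Psi_1\delta_a,\qquad\zeta_b=\Psi_3^T\delta_b.$$

By Lemma 3.2(a) and the choice of $t$, we have $\|\xi_a\|^2,\|\zeta_b\|^2\le\theta$ for all $a,b\in W$, except with probability $e^{-2q}$. Condition on such $\Psi_1,\Psi_3$. All entries of $M$ are then at most $\theta$, which settles the case $s\le\varepsilon^2/\theta$.

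Fix a larger $s\le q^3$, and put $k=\lceil\theta s/\varepsilon^2\rceil$ and $r=s/k$. Then

$$r\ge\varepsilon^2/(2\theta)=10\kappa\sqrt q/\varepsilon. \tag{5}$$

For lists $A,B$ of points of $W$, with repetitions allowed, define

$$F_A=r\sum_{a\in A}\xi_a,\quad f_A=\min\{1,F_A\},\qquad G_B=r\sum_{b\in B}\zeta_b,\quad g_B=\min\{1,G_B\}.$$

*Step 1: Sampling.* If $A$ consists of $k$ independent uniform points of $S$, then $F_A$ has mean $\Psi_11_S\in[0,1]^V$ and total variance at most $kr^2\theta\le\varepsilon^2s$. Truncation at 1 does not increase its distance from this mean. Hence there are lists $A,B$ of length $k$ with

$$\|f_A-\Psi_11_S\|\le\varepsilon\sqrt s,\qquad\|g_B-\Psi_3^T1_T\|\le\varepsilon\sqrt s.$$

All four vectors have norm at most $\sqrt s$. Therefore

$$\langle1_T,M1_S\rangle\le\langle g_B,\Psi_2f_A\rangle+2\varepsilon s. \tag{6}$$

*Step 2: Connected pairs of lists.* Put $\Delta=e^{2\sqrt q}$. Form a bipartite graph on two copies of $W$ by joining $a$ to $b$ when $\langle\zeta_b,(\mathbb E\Psi_2)\xi_a\rangle\ge1/\Delta$. This graph does not depend on $\Psi_2$. Its degrees are at most $\Delta$, because $\Psi_3(\mathbb E\Psi_2)\Psi_1$ has row and column sums at most 1.

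A pair of lists induces a graph on its entries. Up to reordering, there are at most $2|W|(4\Delta)^n$ connected pairs with $n$ entries. Indeed, such a pair is specified by the shape of a rooted plane spanning tree, the root, and each remaining entry as a neighbor of its parent.

For each connected pair $(A',B')$ with $n\le2k$ entries, apply Lemma 3.2(b) to $f_{A'}$ with mass bound $nr\le2q^3$. Since $\|g_{B'}\|^2\le nr$, we obtain

$$\langle g_{B'},\Psi_2f_{A'}\rangle\le\varepsilon nr. \tag{7}$$

By (5), $\max\{q,nr\}\ge(q+n\sqrt q)/2$. The total failure probability is therefore at most

$$\sum_{n\ge1}2e^{\kappa q}(4e^{2\sqrt q})^n\exp\big(-\tfrac12(\varepsilon^2t/6-1)(q+n\sqrt q)\big)\le e^{-2q}.$$

*Step 3: Pairs of lists with no edge between them.* If $A',B'$ have length at most $k$ and no edge joins them, then

$$\langle g_{B'},(\mathbb E\Psi_2)f_{A'}\rangle\le s^2/\Delta\le e^{-\sqrt q}.$$

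The vector $g_{B'}$ vanishes on $Z_q$. Lemma 3.3 with $Z=Z_q$ and $1+\mu=e^{\sqrt q}$ thus gives $\mathbb E\exp(\sqrt q\langle g_{B'},\Psi_2f_{A'}\rangle)\le e$. By Markov's inequality and (5),

$$\langle g_{B'},\Psi_2f_{A'}\rangle\le\varepsilon s \tag{8}$$

fails with probability at most $e^{1-10\kappa kq}$. There are at most $(|W|+1)^{2k}\le e^{4\kappa kq}$ such pairs. So (8) holds for all of them, except with probability $e^{-2q}$.

*Step 4: Combining the estimates.* Split the pair $(A,B)$ from Step 1 into connected components $(A_j,B_j)$. Put

$$f^j=\frac{F_{A_j}}{\max\{1,F_A\}},\qquad g^j=\frac{G_{B_j}}{\max\{1,G_B\}}.$$

Then $f_A=\sum_jf^j$. A partial sum of the $f^j$ is at most $f_{A'}$, where $A'$ is the union of the corresponding lists. The same holds for the $g^j$.

By (7), $\sum_j\langle g^j,\Psi_2f^j\rangle\le2\varepsilon kr=2\varepsilon s$. If $\mathcal I$ is a uniformly random set of components, then (8) gives

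$$\sum_{i\ne j}\langle g^i,\Psi_2f^j\rangle=4\,\mathbb E_{\mathcal I}\Big\langle\sum_{i\in\mathcal I}g^i,\ \Psi_2\sum_{j\notin\mathcal I}f^j\Big\rangle\le4\varepsilon s.$$

Together with (6), this proves (4). Over all $s$, the failure probability is at most $(1+2q^3)e^{-2q}\le e^{-q}$. ∎

To pass from small sets to all vectors, we use the observation of Arora, Barak and Steurer [21] that small-set expansion controls the large eigenvalues through return probabilities.

**Lemma 3.6** (Norm within a band): Let $\Phi^{(4)}$ be the product over the next block, without killing. With probability at least $1-3e^{-q}$,

$$\|(\Phi^{(4)}-J)M\|\le0.04.$$

*Proof:* Condition on an $M$ satisfying (4), and put $\beta=4\cdot10^{-4}\ge2(8\varepsilon)^{1/4}$.

*Step 1: Sparse vectors.* Besides (4), we have $\langle1_T,M1_S\rangle\le\min\{|S|,|T|\}$. Hence, for sets of size at most $q^3$,

$$\langle1_T,M1_S\rangle\le\tfrac\beta2|S|^{1/4}|T|^{3/4},$$

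and the same holds with the exponents exchanged.

Let $x,y\ge0$ be unit vectors with at most $q^3$ nonzero entries each. With $S_a=\{x>a\}$ and $T_b=\{y>b\}$,

$$\langle y,Mx\rangle=\int_0^\infty\!\!\int_0^\infty\langle1_{T_b},M1_{S_a}\rangle\,da\,db.$$

On the region $a<b$ we use

$$|S_a|^{1/4}|T_b|^{3/4}\le\tfrac14(a/b)^{3/2}|S_a|+\tfrac34(b/a)^{1/2}|T_b|.$$

The right side integrates over this region to $\frac14\|x\|^2+\frac34\|y\|^2=1$. The region $a>b$ is symmetric. Thus $\langle y,Mx\rangle\le\beta$.

*Step 2: The large singular vectors are spread out.* Let $x\ge0$ with $\|x\|_1\le1$. At most $q^3$ of its entries exceed $q^{-3}$, and the remaining entries have norm at most $q^{-3/2}$. Splitting both the input and the output in this way gives

$$\|Mx\|,\ \|M^Tx\|\le\beta\|x\|+2q^{-3/2}.$$

Applying $M^T$ and $M$ alternately to $\delta_v$, we obtain

$$[(MM^T)^j]_{vv}\le(\beta^j+4q^{-3/2})^2.$$

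Let $\Pi$ be the spectral projection of $MM^T$ for the eigenvalues above $\beta$. The left side is at least $\beta^j\Pi_{vv}$. Taking the least $j$ with $\beta^j\le q^{-3/2}$ gives

$$\Pi_{vv}\le25/(\beta q^{3/2})\le1/q.$$

We also have $\|(I-\Pi)M\|\le\sqrt\beta=0.02$. It remains to show that $\|(\Phi^{(4)}-J)\Pi\|\le0.02$.

*Step 3: Contraction of this subspace.* Write $\Pi=QQ^T$, where $Q$ has at most $e^{\kappa q}$ orthonormal columns. The rows of $Q$ have squared norm at most $1/q$, and averaging preserves this bound.

By (3), $2\nu=\operatorname{tr}\mathcal L\ge N-1$. So the number $m$ of rings in the fourth block is at least $\nu t/2$, except with probability $e^{-\nu t/8}\le e^{-q}$. Condition on such an $m$, and let $e_1,\dots,e_m$ be the links that ring. Put

$$X_n=(A_{e_n}\cdots A_{e_1}-J)Q,\qquad Y_n=X_{n-1}^TX_{n-1}-X_n^TX_n=\tfrac12X_{n-1}^Tb_{e_n}b_{e_n}^TX_{n-1}.$$

Then $0\preceq Y_n\preceq(2/q)I$ and $\sum_nY_n\preceq I$. By (3), the mean of $Y_n$ given the past satisfies

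$$\bar Y_n=X_{n-1}^T\mathcal LX_{n-1}/(2\nu)\succeq X_m^TX_m/(2\nu).$$

We use the following consequence of Lieb's theorem [11, Cor. 3.3]: for a fixed symmetric $H$ and a random symmetric $Y$,

$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y).$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log\mathbb E[e^{-qY_n/2}\mid\text{past}]\preceq-q\bar Y_n/4$. Hence

$$\operatorname{tr}\exp\Big(\frac q2\sum_{i\le n}(\bar Y_i/2-Y_i)\Big)$$

is a supermartingale, with initial value at most $e^{\kappa q}$. By Markov's inequality, except with probability $e^{-q}$,

$$\tfrac12\sum_n\bar Y_n\preceq\sum_nY_n+2(\kappa+1)I\preceq(2\kappa+3)I.$$

It follows that $\|X_m\|^2\le8(2\kappa+3)/t\le\beta$. ∎

## IV. MAIN RESULT - THE EXPECTED NORM AND ITS OPTIMIZATION

Let $m_a(p)$ be the least $m$ for which the multigraph $e_1,\dots,e_m$ has algebraic connectivity at least $1/2$ with probability at least $1/2$.

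**Theorem 4.1:** Under Assumption 2.1, for every network and every pmf,

$$\Gamma(p)\asymp m_a(p)\asymp\frac1{\gamma(p)},$$

with absolute implied constants.

*Proof:* We prove that $c/\gamma\le m_a\le4\Gamma\le C/\gamma$.

*First inequality.* Take $q$ and $2^q-1$ narrow vectors from a minimizer in (2). Consider the Poisson multigraph of Proposition 3.3 with $\tau=1/(1000\gamma)$.

For one of these vectors $x$, the links with $(\nabla_ex)^2>1/q$ have total probability at most $q\gamma$. With probability at least $e^{-q/1000}$, none of them appears. Independently, the sum of $(\nabla_ex)^2$ over the appearances of the other links has mean at most $1/1000$. So this sum is at most $1/16$ with probability at least $0.98$.

When both events occur, the algebraic connectivity is at most $1/8$, since $x$ is narrow. Both events depend only on links touching the support of $x$. Proposition 3.3 gives $m_a>1/(8000\gamma)$.

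*Second inequality.* We have $\eta_{2m_*}\le1/4$, so $\sigma_{2m_*}\le1/2$ with probability at least $1/2$. In that case $\|\Phi_{2m_*}x-x\|\ge1/2$ for every unit $x\perp\mathbf 1$. By Proposition 3.1(c), the algebraic connectivity is then at least $1/2$. Hence $m_a\le2m_*\le4\Gamma$.

*Third inequality.* If $N<2e^{q_0}$, Proposition 3.1 gives $\Gamma\le C/\lambda\le C/\gamma$. Otherwise we use the setting of Remark 3.1. Let $\Phi$ be the product over 124 blocks, and call blocks $61,\dots,64$ the middle blocks. With probability at least $0.9$, both of the following hold:

- The conclusion of Lemma 3.4 holds for the rings and for their time reversal.
- The conclusion of Lemma 3.6 holds on the middle blocks, for every power of two $q$ in $[2^{-15}q_0,\log N]$.

Fix such rings, and let $|S|=|T|=s\le N/2$. Give each path of the walk a weight equal to its conditional probability from its starting point. The paths from $S$ to $T$ have total weight $\langle1_T,\Phi1_S\rangle$. Since each $A_e$ is symmetric, reversing time preserves weights. So the paths from $S$ to $T$ that fall in a middle block, in either direction of time, have total weight at most $0.02s$.

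Consider any other path, and let $\ell_0$ be its level at the start of block 61. Throughout the middle blocks its level exceeds $8^{-4}\ell_0$. At their five endpoints its level is below $8^4\ell_0$.

The sets $V_q=\{2^{14}q\le\ell<2^{15}q\}$, with $q$ ranging over the powers of two above, partition $V$. If the path starts block 61 in $V_q$, then it avoids $Z_q$ during the middle blocks and lies in $W_q$ at their endpoints.

Let $x$ be the image of $1_S$ under the first 60 blocks. Let $y$ be the image of $1_T$ under the transpose of the product over the last 60 blocks. Both vectors have mass $s$ and squared norm at most $s$. The remaining paths have total weight at most

$$\sum_q\langle y1_{W_q},\Phi^{(4)}M_q(x1_{V_q})\rangle\le\sum_q\Big(0.04\|y1_{W_q}\|\,\|x1_{V_q}\|+\frac sN\|x1_{V_q}\|_1\Big)\le0.2s+\frac{s^2}N.$$

The last step uses Cauchy–Schwarz and the fact that each agent lies in at most 25 of the sets $W_q$. Altogether,

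$$\langle1_T,\Phi1_S\rangle\le3s/4.$$

Now choose $T$ to carry the $s$ largest entries of $\Phi1_S\in[0,1]^V$, and write their sum as $as$, with $a\le3/4$. All other entries are at most $a$. Hence

$$\|\Phi1_S\|^2\le as+a(1-a)s\le15s/16.$$

So the symmetric stochastic matrix $K=\Phi^T\Phi$ satisfies $1_S^T(I-K)1_S\ge|S|/16$ whenever $|S|\le N/2$. In other words, its conductance is at least $1/16$. Cheeger's inequality [22] states that conductance $h$ implies a second eigenvalue of at most $1-h^2/2$. Therefore $\|\Phi-J\|\le1-2^{-10}$.

By Markov's inequality, the number of rings exceeds $m=\lceil1240t\nu\rceil$ with probability at most $0.1$. Since $\sigma_m$ is nonincreasing, $\mathbb P(\sigma_m\le1-2^{-10})\ge0.8$. We conclude that $\Gamma\le2^{11}m\le C/\gamma$. ∎

We now turn to the design problem. Let $p^E$ maximize $\lambda(p)$, and let $p^D$ maximize $\log\det(L(p)+J)$. Both objectives are concave. By the matrix-tree theorem, $p^D$ also maximizes the probability that $N-1$ draws form a connected graph.

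**Corollary 4.1:** For pairwise gossip on any connected network, the pmf $p^\circ=\frac12(p^E+p^D)$ satisfies

$$\Gamma(p^\circ)\asymp\inf_p\Gamma(p)\asymp N\log N+\frac1{\lambda^*}.$$

The same holds with $\rho_m$ in place of $\eta_m$. Moreover, $1-\inf_m\eta_m^{1/m}$ is at least $\lambda^*/8$ for $p^\circ$ and at most $\lambda^*/2$ for every pmf.

*Proof:* Every $p$ has $\gamma(p)\le\lambda^*$. At least $N/2$ agents have $\sum_{e\ni v}p_e\le4/N$. For $N\ge4$, use their coordinate vectors in (2), with $q=\lfloor\log_2N\rfloor-1$. This gives $\gamma(p)\le4/(Nq)$. Theorem 4.1 now gives the lower bound. For $N<4$, the term $N\log N$ is covered by $\Gamma\ge1$.

The first-order condition for $p^D$ is $b_e^TL(p^D)^+b_e\le N-1$ for every $e$. This is the Kiefer–Wolfowitz condition [23]. It implies

$$(\nabla_ex)^2\le2N\,x^TL(p^\circ)x\quad\text{for all }e\text{ and }x.$$

Let $x$ be a narrow unit vector, and let $B=\{e:(\nabla_ex)^2>1/q\}$. If $p^\circ(B)\ge1/(4N)$, then $\mathcal E_q(x)\ge1/(4N\log_2N)$. Otherwise the links in $B$ contribute at most half of $x^TL(p^\circ)x$, so

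$$\mathcal E_q(x)\ge\tfrac12x^TL(p^\circ)x\ge\lambda^*/8.$$

Theorem 4.1 gives the upper bound. The claim for $\rho_m$ follows from Section II-B. The last claim follows from Proposition 3.1(b) and $\lambda(p^\circ)\ge\lambda^*/2$. ∎

The next result measures how much information the probability of connectivity carries. Let $m_c(p)$ be the least $m$ for which $m$ draws connect $V$ with probability at least $1/2$.

**Corollary 4.2:** Under Assumption 2.1, with $m_0=\max\{1/\lambda,m_c\}$,

$$c\,m_0\le\Gamma\le C(\log N)^{1/3}m_0.$$

*Proof:* The lower bound follows from Theorem 4.1, since $m_c\le m_a$ and $\gamma\le\lambda$.

For the upper bound, take $2^q-1$ narrow nonnegative vectors from a minimizer in (2), and put $d=q/(8000m_c)$. Suppose that each support contained a nonempty set with cut probability below $d$. In the Poisson multigraph with $\tau=8m_c$, each such set would be isolated with probability at least $e^{-q/1000}$. This contradicts Proposition 3.3. So for one of the vectors $x$, every nonempty subset of the support has cut probability at least $d$.

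Let $a=\|x\|_\infty$. If $a^2\le q^{-2/3}$, then

$$\gamma\ge\mathcal E_q(x)\ge q^{-1/3}x^TL(p)x\ge q^{-1/3}\lambda/2.$$

Otherwise, apply Proposition 3.2 to $(x-a/2)_+$, which has at most $4/a^2$ nonzero entries. This gives

$$\gamma\ge d\min\{1/q,\,a^4/16\}\ge c\,q^{-1/3}/m_c.$$

Since $q\le\log_2N$, Theorem 4.1 completes the proof. ∎

### A. Discussion of the results

The design problem in [1] is posed as a search for Pareto points. Corollary 4.1 shows that for pairwise gossip, the conflict between the criteria over the choice of pmf costs only a constant factor, when each criterion is taken at its own best window.

If $1/\lambda^*\ge N\log N$, then no schedule of any kind halves the norm more than a constant factor faster than $p^\circ$. Indeed, suppose that a sequence of $m$ links has $\sigma_m\le1/2$. By Proposition 3.1(c), its multigraph has algebraic connectivity at least $1/2$. Hence $m\lambda^*\ge1/2$.

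Theorem 4.1 also gives a comparison principle. Since $\mathcal E_q$ is linear in $p$, the entrywise inequality $\tilde p\ge ap$ implies $\Gamma(\tilde p)\le C\Gamma(p)/a$. In particular, a protocol only needs to realize $p^\circ$ up to constant factors.

These results concern the norm, and hence guarantees that hold for all inputs at once. For costs fixed independently of the links, mean-square analyses in terms of $\lambda$ are already available [4], [5], and we do not claim to improve them.

**Example 4.1:** On an edge-transitive network, concavity and symmetry allow us to take both $p^D$ and $p^E$ uniform. So uniform gossip has $\Gamma\asymp N\log N+1/\lambda$. This gives $\Gamma\asymp(\log N)/\lambda$ on the complete graph and $\Gamma\asymp1/\lambda$ on the cycle. On the hypercube, $\lambda=4/(N\log_2N)$. Hence $\Gamma\asymp N\log N$, whereas the upper bound in (1) is of order $N\log^2N$.

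**Example 4.2:** The exponent $1/3$ in Corollary 4.2 cannot be lowered. Take a wheel with $N$ large. Give each spoke probability $1/(N\log N)$, and spread the remaining probability uniformly over the rim. The spokes give $\lambda\ge1/(N\log N)$. With high probability, $CN\log N$ draws contain every rim link and some spoke. Hence $m_0\le CN\log N$.

On the rim, place $2^q$ disjoint tent-shaped unit vectors of width $w\asymp(\log N)^{2/3}$, with $q=\lfloor\frac12\log_2N\rfloor$. Their squared slopes are of order $w^{-3}$. Each therefore satisfies

$$\mathcal E_q(x)\le\frac C{Nw^2}+\frac{Cw}{qN\log N}\le\frac C{N(\log N)^{4/3}}.$$

By Theorem 4.1, $\Gamma\ge cN(\log N)^{4/3}$. At time $m_0$ the network is likely to be connected, but it still contains long arcs on which no spoke has been used.

## V. CONCLUSIONS

For i.i.d. pairwise gossip, we determined up to absolute constants the number of steps needed for the expected norm of the transition matrix to contract. For every network and every link distribution with connected support, it is the reciprocal of the truncated spectral gap (2). This gives an explicit order-optimal distribution for the criteria of [1], and a sharp comparison with the spectral gap and the connectivity time. The constants in our proof are very large, and we did not try to reduce them. The corresponding characterization for arbitrary families of graphs and weights, which [1] also allows, remains open.
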